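# DATA EFFICIENCY IN LINEAR PROGRAMMING AND THE SPREAD OF THE DUAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**1.1** This paper asks how many digits of the data of a linear program a polynomial-time algorithm must see before it can vouch for an approximate optimal solution.

Renegar [14] showed that six times the minimal number of digits suffices, and asked that the factor be made as small as polynomial time permits. We lower it to two. We then give an algorithm that goes below two, by an amount depending on how tightly the data determine the primal and the *dual* solutions. Finally we show that, on instances far from primal and dual infeasibility, the exponents in the resulting trade-off cannot be improved unless P = NP.

**1.2** We first recall the setting of [14]. An instance $d=(A,b,c)\neq 0$, with $A$ a real $m\times n$ matrix, is the problem

$$\max\ c^Tx\quad\text{s.t.}\quad Ax\le b,\ x\ge 0 .$$

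No other form of constraints is considered. We write $\mathrm{Feas}(d)$, $\mathrm{Opt}(d)$ and $k(d)$ for the feasible region, optimal set and optimal value. The dual is the instance $d^*:=(-A^T,-c,-b)$. An unmarked norm is the largest absolute value of an entry, and $\nu:=m+n$.

Algorithms are deterministic and take the following form.

**Input:** Rational $\bar d=(\bar A,\bar b,\bar c)$ and $\bar\delta$, with $\|d-\bar d\|<\bar\delta$.

**Output:** One of five replies.

- A) Some optimal solution lies within $\bar\epsilon$ of $\bar x$. (The algorithm supplies $\bar x$ and $\bar\epsilon\le\infty$.)
- B) Unbounded.
- C) Infeasible.
- D) Feasible, with nothing further decided.
- E) Nothing decided.

An algorithm is *correct* if its reply is true of every $d'$ with $\|d'-\bar d\|<\bar\delta$. The phrase "$\bar\epsilon\le\epsilon$" will always include the assertion that the reply is A.

Let $C_P(d)$ be $\|d\|$ divided by the distance from $d$ to the instances of opposite feasibility status, and let $C_{PD}(d):=\max\{C_P(d),C_P(d^*)\}$. For $\epsilon\ge0$ let

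$$s(d,\epsilon):=\sup\{\delta;\ \exists\tilde x\ \text{s.t.}\ \|d'-d\|<\delta\Rightarrow\exists x'\in\mathrm{Opt}(d')\ \text{s.t.}\ \|x'-\tilde x\|\le\epsilon\},$$

and $C(d,\epsilon):=\|d\|/s(d,\epsilon)$. Even with unlimited time, about $\log C(d,\epsilon)$ digits are needed to guarantee accuracy $\epsilon$.

A correct polynomial-time algorithm is *fully efficient* if, for some constants $E_i$ and polynomials $p_i(m,n)$, it does the following:

- it avoids reply E when $\bar\delta/\|d\|\le 1/(p_1C_P(d)^{E_1})$;
- it avoids replies D and E when $\bar\delta/\|d\|\le 1/(p_2C_{PD}(d)^{E_2})$;
- it gives $\bar\epsilon\le\epsilon$ when $\bar\delta/\|d\|\le 1/(p_3C(d,\epsilon)^{E_3})$.

The main theorem of [14] provides such an algorithm, with $E_1=E_2=1$ and, for a constant $K$,

$$\frac{\bar\delta}{\|d\|}\le\frac{1}{Kn\,C_{PD}(d)^3\,C(d,\epsilon)^3}\ \Rightarrow\ \bar\epsilon\le\epsilon. \tag{1.1}$$

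Since $C_{PD}(d)\le C(d,\epsilon)$, this gives $E_3=6$. If $\bar\epsilon\le2\epsilon$ is accepted, [14] replaces $C(d,\epsilon)^3$ by $C(d,\epsilon)^2$.

**1.3** In Section 3 we construct a correct polynomial-time algorithm with $E_1=E_2=1$ and three further guarantees. They hold for every instance, with no nondegeneracy assumption. The first is

$$\frac{\bar\delta}{\|d\|}\le\frac{1}{1600\,C(d,\epsilon)^2}\ \Rightarrow\ \bar\epsilon\le\epsilon. \tag{1.2}$$

Thus $E_3=2$, and both $n$ and $C_{PD}(d)$ have disappeared from (1.1). Our proof shows that (1.2) is true of Renegar's algorithm as well.

The other two guarantees involve the dual. For $\omega\ge\epsilon\ge0$ put

$$C:=\max\{C(d,\epsilon),\,C(d^*,\omega)\}. \tag{1.3}$$

So $\log C$ digits determine the primal solution to within $\epsilon$ and the dual solution to within $\omega$. The algorithm is told neither $\epsilon$ nor $\omega$. It satisfies

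$$\frac{\bar\delta}{\|d\|}\le\frac{1}{10^4\,C\,\max\{1,\ \nu\omega C\}}\ \Rightarrow\ \bar\epsilon\le\epsilon, \tag{1.4}$$

and, for all $0<\rho\le1$,

$$\frac{\bar\delta}{\|d\|}\le\frac{\rho}{10^3\,\nu\,C_{PD}(d)^2\,C}\ \Rightarrow\ \bar\epsilon\le\epsilon+\rho\,\omega. \tag{1.5}$$

By (1.4), each digit to which the two solutions are determined saves one digit out of $2\log C$. The saving continues until only $\log C+O(\log\nu)$ digits remain, which happens when $\omega$ is of order $1/C$.

By (1.5) with $\omega=\epsilon$, the accuracy $(1+\rho)\epsilon$ is certified with exponent *one* on $C$, at the price of a factor $C_{PD}(d)^2$. Renegar's algorithm satisfies neither (1.4) nor (1.5), as an example with two variables will show.

**1.4** To say in what sense these bounds are sharp, we express every quantity as a power of one parameter. Fix rational numbers

$$0<\beta\le\alpha<1,\qquad E\ge1,\qquad h>0 .$$

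We say an algorithm has *property* $(\alpha,\beta,E,h)$ if there is a polynomial $p=p(m,n)\ge1$ such that, for all $T\ge1$ and all instances satisfying

$$C_{PD}(d)\le4,\qquad C(d,T^{-\alpha})\le T,\qquad C(d^*,T^{-\beta})\le T,$$

we have

$$\frac{\bar\delta}{\|d\|}\le\frac1{p\,T^{E}}\ \Rightarrow\ \bar\epsilon\le T^{-\alpha}+p\,T^{-h}. \tag{1.6}$$

In Section 4 we prove that our algorithm has this property when

$$E\ge2-\beta\qquad\text{or}\qquad h\le E-1+\beta, \tag{1.7}$$

and that in every other case no correct polynomial-time algorithm has it, unless P = NP. In particular, if P ≠ NP then the least possible value of $E_3$ is exactly 2.

**Remarks.** The lower bounds concern the worst case over a class of instances, and they ignore factors polynomial in the dimensions. We do not claim that the factors $\nu$ and $C_{PD}(d)^2$ in (1.4) and (1.5) are best possible.

Vera [15, 16] carried the theory of [14] to other forms of constraints. Filipowski [3, 4, 5] showed how prior knowledge, such as feasibility or sparsity, reduces the precision required. We know of no published improvement of (1.1) in its own setting. In interval analysis, computing the *exact* coordinate ranges of the optimal solutions is known to be NP-hard; see Garajová and Hladík [6] and Mohammadi and Gentili [11]. A lower bound on $E$ needs more, because the algorithm is compared with a far larger box of data than the one it is given.

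Several of our tools are borrowed. The first four steps of the algorithm and the polyhedron $Q$ are Renegar's. So are the separate treatment of the zero solution and the idea of tilting the objective. Lemma 2.5 is a backward error formula in the line of Oettli and Prager [12], with a two-sided correction like that of Kahan, Parlett and Jiang [9]. Thresholding at the square root of a residual is a device from active set identification [2], and is akin to the Brøndsted–Rockafellar theorem [1]. Linearizing at an approximate solution and bounding the remainder goes back at least to Krawczyk [10]; Jansson [8] applies interval methods to LP bases, whereas we never identify a basis. The use of maximum cuts to prove hardness for interval data follows Poljak and Rohn [13].

## 2. Relations Between Approximate and Exact Solutions

Here we show that points which nearly satisfy the optimality conditions are spread no more widely than the exact solutions of nearby instances.

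Let $e$ be the vector of ones and $e_j$ the $j$th unit vector. "Within $\sigma$" means at distance at most $\sigma$. An *optimal pair* for $d$ is an element of $\mathrm{Opt}(d)\times\mathrm{Opt}(d^*)$. Given $x,y\ge0$, we always write

$$X:=1+\|x\|_1,\qquad Y:=1+\|y\|_1 .$$

Let $s_{PD}(d)$ be the distance from $d$ to the instances that are primal or dual infeasible. As $(0,-\tau e,0)$ is infeasible for all $\tau>0$, we have

$$s(d,\epsilon)>0\ \Rightarrow\ s(d,\epsilon)\le s_{PD}(d)=\|d\|/C_{PD}(d)\le\|d\|. \tag{2.1}$$

**Lemma 2.1.** *Suppose each instance in an open set has an optimal solution within $\epsilon$ of $\tilde x$. Then all optimal solutions of these instances are within $\epsilon$ of $\tilde x$.*

**Proof.** Let $d'$ be one of the instances. If $\mathrm{Opt}(d')$ contained a ray, then replacing $c'$ by $c'+\tau e$ would give an unbounded instance for every $\tau>0$. So $\mathrm{Opt}(d')$ is a polytope. Each of its vertices is a vertex of $\mathrm{Feas}(d')$, and becomes the only optimal solution after a suitable, arbitrarily small change in $c'$. Hence the vertices, and so their convex hull, are within $\epsilon$ of $\tilde x$. □

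Let $U(d,\sigma)$ be the union of the sets $\mathrm{Opt}(d')$ over all $d'$ within $\sigma$ of $d$. By the lemma,

$$\sigma<s(d,\epsilon)\ \Rightarrow\ \operatorname{diam}U(d,\sigma)\le2\epsilon. \tag{2.2}$$

**Lemma 2.2.** *Assume $\|d\|=1$ and $s_{PD}(d)>0$. Every optimal pair of an instance $d'$ within $s_{PD}(d)/2$ of $d$ satisfies*

$$1+\|x\|_1+\|y\|_1\le19\,C_{PD}(d)^2 .$$

**Proof.** Propositions 2.1–2.3 of [14] give, whenever $s_{PD}(d')>0$,

$$|k(d')|\le\frac{\|d'\|^2}{s_{PD}(d')},\qquad \|x\|_1,\ \|y\|_1\le\frac{\max\{\|d'\|,|k(d')|\}}{s_{PD}(d')} .$$

Here $\|d'\|\le3/2$ and $1/s_{PD}(d')\le2C_{PD}(d)$, so each norm is at most $9C_{PD}(d)^2$. □

**Lemma 2.3.** *Assume $\|d\|=1$ and $0<\sigma\le s(d,\epsilon)$. If an instance $d'$ within $\sigma/4$ of $d$ has a nonzero optimal solution, then $\epsilon\ge\sigma/4$.*

**Proof.** Let $x$ be that solution, with $x_j>0$. By complementary slackness, $x+\frac\sigma2e_j$ is optimal for $(A',\,b'+\frac\sigma2A'e_j,\,c')$. Since $\|A'\|\le5/4$, this instance is within $7\sigma/8$ of $d$. Now apply (2.2). □

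For an instance $d'$ and $\mu\ge0$, let $P(d',\mu)$ be the set of pairs $x,y\ge0$ satisfying

$$b'-A'x\ge-\mu Xe,\qquad A'^Ty-c'\ge-\mu Ye,\qquad |b'^Ty-c'^Tx|\le\mu(X+Y).$$

Passing to the dual instance merely exchanges $x$ and $y$ in this definition.

**Proposition 2.4.** *Assume $\|d\|=1$, $0<\sigma\le s(d,\epsilon)$ and $\epsilon\ge\sigma/4$. Let $d'$ and $d''$ be within $\sigma/4$ of $d$, and let $\mu\le\sigma^2/1600$. Then*

$$(x,y)\in P(d',\mu),\ \ (\hat x,\hat y)\in P(d'',\mu)\ \Rightarrow\ \|x-\hat x\|\le2\epsilon .$$

The proof rests on the following lemma.

**Lemma 2.5.** *Let $x,y,\tilde w,\tilde z\ge0$ satisfy $\tilde w^Ty=\tilde z^Tx=0$ and*

$$\|b-Ax-\tilde w\|\le\tau X,\qquad\|A^Ty-c-\tilde z\|\le\tau Y,\qquad|b^Ty-c^Tx|\le\tau(X+Y).$$

*Then $(x,y)$ is an optimal pair for an instance within $4\tau$ of $(A,b,c)$.*

**Proof.** Passing to the dual if necessary, assume $X\ge Y$. Put $f:=b-Ax-\tilde w$ and $g:=A^Ty-c-\tilde z$, so that $f^Ty+g^Tx=b^Ty-c^Tx$. Let $\lambda:=g^Tx/(XY)$; then $|\lambda|\le\tau$. Define

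$$\Delta A:=\frac{fe^T}{X}-\frac{eg^T}{Y}+\lambda ee^T,\qquad\Delta b:=\Delta A\,x-f,\qquad\Delta c:=\Delta A^Ty+g .$$

In the perturbed instance the slacks of $x$ and $y$ are exactly $\tilde w$ and $\tilde z$, so the pair is optimal. Clearly $\|\Delta A\|\le3\tau$. Using $e^Tx=X-1$ and $e^Ty=Y-1$, we find

$$\Delta b=-\frac fX-\lambda e,\qquad\Delta c=\frac gY+\Big(\frac{b^Ty-c^Tx}{X}-\lambda\Big)e .$$

These have norms at most $2\tau$ and $4\tau$. □

**Proof of Proposition 2.4.** Let $\theta:=\sigma/40\le1/40$. We may assume $\mu=\theta^2$. Put $w:=b'-A'x$ and $z:=A'^Ty-c'$. Since $w^Ty+z^Tx=b'^Ty-c'^Tx$,

$$\sum_iy_i(w_i+\mu X)+\sum_jx_j(z_j+\mu Y)\le\mu(X+Y)+\mu X(Y-1)+\mu Y(X-1)=2\theta^2XY .$$

Every term on the left is nonnegative. Hence the sets $I:=\{i;\ w_i>\theta X\}$ and $J:=\{j;\ z_j>\theta Y\}$ satisfy

$$\sum_{j\in J}x_j\le2\theta X,\qquad\sum_{i\in I}y_i\le2\theta Y. \tag{2.3}$$

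Obtain $x^\circ$ and $y^\circ$ by setting these coordinates to zero. Write $U:=U(d,11\sigma/12)$, a set of diameter at most $2\epsilon$. We claim that

$$x'\ge0,\quad x'_j=0\ \text{for } j\in J,\quad\|x'-x\|_1\le4\theta X\quad\Rightarrow\quad x'\in U. \tag{2.4}$$

To see this, let $\tilde w$ agree with $w$ on $I$ and vanish elsewhere, and let $\tilde z$ agree with $z$ on $J$ and vanish elsewhere. Then $\|w-\tilde w\|\le\theta X$ and $\|z-\tilde z\|\le\theta Y$. As $\|d'\|\le5/4$,

$$\|b'-A'x'-\tilde w\|\le6\theta X,\qquad\|A'^Ty^\circ-c'-\tilde z\|\le6\theta Y,\qquad|b'^Ty^\circ-c'^Tx'|\le6\theta(X+Y).$$

Also $1+\|x'\|_1\ge0.9X$ and $1+\|y^\circ\|_1\ge0.9Y$. So Lemma 2.5 applies to $(x',y^\circ)$ and $d'$ with $\tau=6\theta/0.9=\sigma/6$. Since $\frac14+\frac23=\frac{11}{12}$, this proves (2.4).

In particular $x^\circ\in U$. The same construction applied to $(\hat x,\hat y)$ gives $\hat x^\circ\in U$ with $\hat x^\circ\le\hat x$. By symmetry it is enough to prove $x_j-\hat x_j\le2\epsilon$ for each $j$. There are three cases.

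If $j\notin J$, then $x_j-\hat x_j\le x^\circ_j-\hat x^\circ_j\le2\epsilon$.

If $j\in J$ and some index $l$ lies outside $J$, then (2.4) places both $x^\circ$ and $x^\circ+2\theta Xe_l$ in $U$. Thus $2\theta X\le2\epsilon$, and $x_j\le2\epsilon$ by (2.3).

If $J$ contains every index, then (2.3) gives $\|x\|_1\le2\theta/(1-2\theta)\le\sigma/19\le2\epsilon$. □

## 3. The Algorithm

**3.1** As in [14], let $d_1=(A_1,b_1,c_1)$ and $d_2=(A_2,b_2,c_2)$ be the extreme instances

$$d_1:=(\bar A+\bar\delta ee^T,\ \bar b-\bar\delta e,\ \bar c-\bar\delta e),\qquad d_2:=(\bar A-\bar\delta ee^T,\ \bar b+\bar\delta e,\ \bar c+\bar\delta e).$$

Every $d'$ within $\bar\delta$ of $\bar d$ satisfies

$$\mathrm{Feas}(d_1)\subseteq\mathrm{Feas}(d')\subseteq\mathrm{Feas}(d_2),\qquad\mathrm{Feas}(d_2^*)\subseteq\mathrm{Feas}(d'^*)\subseteq\mathrm{Feas}(d_1^*). \tag{3.1}$$

Suppose $d_1$ and $d_2^*$ are feasible. Then each such $d'$ has optimal solutions, and all of them lie in Renegar's polyhedron

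$$Q:=\{x\ge0;\ A_2x\le b_2,\ c_2^Tx\ge k(d_1)\}.$$

The set $Q$ lets each constraint pick its own worst data. We add a second enclosure in which all constraints must use the same data, up to terms of second order.

Fix an optimal pair $(x^0,y^0)$ for $\bar d$, and let

$$D=D(x,y):=\max\{\|x-x^0\|,\ \|y-y^0\|\}.$$

Let $S$ be the set of triples $(x,y,d')$ such that $x,y\ge0$, $\|d'-\bar d\|\le\bar\delta$, and

$$\begin{aligned}
b'-A'x^0-\bar A(x-x^0)&\ge-\nu\bar\delta De,\\
A'^Ty^0+\bar A^T(y-y^0)-c'&\ge-\nu\bar\delta De,\\
|b'^Ty^0-c'^Tx^0+\bar b^T(y-y^0)-\bar c^T(x-x^0)|&\le\nu\bar\delta D .
\end{aligned} \tag{3.2}$$

Let $R$ be the projection of $S$ onto $x$. The algorithm stops at its first reply.

**Input:** $\bar d,\ \bar\delta$.

1. If $d_2$ is infeasible, reply C.
2. If $d_1$ is infeasible, reply E.
3. If $d_1^*$ is infeasible, reply B.
4. If $d_2^*$ is infeasible, reply D.
5. Compute $k(d_1)$ and an optimal pair $(x^0,y^0)$ for $\bar d$.
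6. Compute the range of each coordinate over $Q\cap R$. Reply A, with $\bar x$ the vector of midpoints and $\bar\epsilon$ half the greatest length. (If a range is unbounded, use $\bar x=x^0$ and $\bar\epsilon=\infty$.)

The three expressions on the left of (3.2) are affine in $(x,y,d')$. They differ from $b'-A'x$, $A'^Ty-c'$ and $b'^Ty-c'^Tx$ by

$$(A'-\bar A)(x-x^0),\qquad(A'-\bar A)^T(y-y^0),\qquad(b'-\bar b)^T(y-y^0)-(c'-\bar c)^T(x-x^0),$$

up to sign. Each of these has norm at most $\nu\bar\delta D$.

Two consequences follow. First, if $(x,y)$ is an optimal pair for an instance $d'$ within $\bar\delta$ of $\bar d$, then $(x,y,d')\in S$. Together with (3.1), this shows the algorithm is correct. Second, every triple in $S$ satisfies

$$b'-A'x\ge-\mu e,\quad A'^Ty-c'\ge-\mu e,\quad|b'^Ty-c'^Tx|\le\mu,\qquad\text{where }\mu=2\nu\bar\delta D. \tag{3.3}$$

In particular $(x,y)\in P(d',2\nu\bar\delta D)$.

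Although $S$ need not be convex, step 6 takes polynomial time. The function $D$ is the maximum of the $2\nu$ affine functions $\pm(x_j-x_j^0)$ and $\pm(y_i-y^0_i)$. So $S$ is the union of the $2\nu$ rational polyhedra obtained by substituting one of these functions for $D$ in (3.2). Step 6 therefore amounts to $4n\nu$ linear programs of polynomial size.

The next three propositions describe $\bar\epsilon$. In the last two, $\omega\ge\epsilon\ge0$ and $C$ is given by (1.3).

**Proposition 3.1.** *Implication (1.2) holds for all $\epsilon\ge0$. It remains true if step 6 uses $Q$ alone, as in [14].*

**Proposition 3.2.** *Implication (1.4) holds.*

**Proposition 3.3.** *Implication (1.5) holds for all $0<\rho\le1$.*

We record the outcome now and give the proofs afterwards.

**Theorem 3.4.** *The algorithm is fully efficient, with $E_1=E_2=1$, $E_3=2$, $p_1=p_2=2$ and $p_3=1600$. It also satisfies (1.4) and (1.5).*

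**Proof.** Correctness and the time bound were shown above. Both $d_1$ and $d_2$ are at distance less than $2\bar\delta$ from $d$. So they share the primal feasibility status of $d$ if $2\bar\delta\le\|d\|/C_P(d)$, and its dual status too if $2\bar\delta\le\|d\|/C_{PD}(d)$. This settles $E_1$ and $E_2$. The propositions supply the rest. □

**Remark.** The set $R$ is needed. For $0<\eta\le1$ consider

$$\max\ x_1-\eta x_2\quad\text{s.t.}\quad x_1\le1,\ x\ge0 .$$

An instance within $\eta/4$ of this one has the unique optimal pair $x=(b'/A'_{11},0)$, $y=c_1'/A'_{11}$, and both quotients are within $\eta$ of 1. Hence $C\le4/\eta$ for $\epsilon=\omega=\eta$. By (1.4), a data error of order $\eta$ suffices for $\bar\epsilon\le\eta$.

On the other hand, for $\bar d=d$ and $\bar\delta<\eta/4$, the set $Q$ contains both $(1,0)$ and $(1,\bar\delta/\eta)$. With $Q$ alone, even $\bar\epsilon\le2\eta$ requires $\bar\delta\le4\eta^2$.

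**3.2** The three proofs begin in the same way. Scaling $d,\bar d,\bar\delta$ by a common positive factor changes neither $Q$ nor $R$, so we assume $\|d\|=1$. Let $\sigma:=1/C(d,\epsilon)$ for Proposition 3.1, and $\sigma:=1/C$ for the other two. Then $0<\sigma\le s(d,\epsilon)\le1$.

Each hypothesis implies $\bar\delta\le\sigma/8$. Thus every instance within $\bar\delta$ of $\bar d$ is within $\sigma/4$ of $d$, and so has an optimal solution. The algorithm therefore reaches step 6, where $\bar\epsilon=\frac12\operatorname{diam}(Q\cap R)$.

If $\mathrm{Opt}(d_1)=\mathrm{Opt}(d_2)=\{0\}$, then $k(d_1)=k(d_2)$, so $Q=\mathrm{Opt}(d_2)=\{0\}$ and $\bar\epsilon=0$. In view of Lemma 2.3, we may therefore assume

$$\epsilon\ge\sigma/4. \tag{3.4}$$

**Proof of Proposition 3.1.** Let $x\in Q$. We will find $y$ with $(x,y)\in P(\bar d,\bar\delta)$. Since $\bar\delta\le\sigma^2/1600$, Proposition 2.4 then gives $\operatorname{diam}Q\le2\epsilon$.

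Take $y^1\in\mathrm{Opt}(d_1^*)$ and $y^2\in\mathrm{Opt}(d_2^*)$. We have

$$b_1^Ty^1=k(d_1)\le c_2^Tx\le k(d_2)=b_2^Ty^2 .$$

By continuity, some point $(b',y)$ on the segment from $(b_1,y^1)$ to $(b_2,y^2)$ satisfies $b'^Ty=c_2^Tx$. Hence $|\bar b^Ty-\bar c^Tx|\le\bar\delta(X+Y)$.

By (3.1) and convexity, $y\in\mathrm{Feas}(d_1^*)$, which says $\bar A^Ty-\bar c\ge-\bar\delta Ye$. Likewise $x\in\mathrm{Feas}(d_2)$ says $\bar b-\bar Ax\ge-\bar\delta Xe$. □

**3.3** For the remaining two propositions we also have $\sigma\le s(d^*,\omega)$, and $\omega\ge\sigma/4$ by (3.4). In each proof the main task is to bound $D$ on $S$.

**Proof of Proposition 3.2.** The hypothesis gives $\nu\bar\delta\omega\le\sigma^2/10^4$. So (3.3) yields

$$(x,y,d')\in S,\quad D\le3\omega\quad\Rightarrow\quad(x,y)\in P(d',\sigma^2/1600). \tag{3.5}$$

Suppose some triple in $S$ has $D>3\omega$. The triple $(x^0,y^0,\bar d)$ belongs to $S$ and has $D=0$. Along the segment joining the two, $D$ varies linearly, as do the affine expressions in (3.2). The segment thus lies in $S$, and it contains a triple $(x,y,d')$ with $D=3\omega$.

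Compare this triple with $(x^0,y^0)\in P(\bar d,0)$, using (3.5). Proposition 2.4 applied to $d$ gives $\|x-x^0\|\le2\epsilon$. Applied to $d^*$, it gives $\|y-y^0\|\le2\omega$. So $D\le2\omega$, a contradiction.

Hence $D\le3\omega$ throughout $S$. By (3.5) and Proposition 2.4, $\operatorname{diam}R\le2\epsilon$. □

**Proof of Proposition 3.3.** Let $(x,y,d')\in S$ and $\mu:=2\nu\bar\delta D$. Given $\Delta b,\Delta c$ of norm at most $\sigma/4$, let $(x'',y'')$ be an optimal pair for $(A',b'+\Delta b,c'+\Delta c)$. This instance is within $\sigma/2$ of $d$. From (3.3) and the feasibility of $x''$ and $y''$,

$$\begin{aligned}
y''^T(b'-A'x)&\ge-\mu\|y''\|_1, &\qquad y^T(b'+\Delta b-A'x'')&\ge0,\\
x''^T(A'^Ty-c')&\ge-\mu\|x''\|_1, &\qquad x^T(A'^Ty''-c'-\Delta c)&\ge0 .
\end{aligned}$$

Add these four inequalities. Then use $b'^Ty-c'^Tx\le\mu$ and $b'^Ty''-c'^Tx''=\Delta c^Tx''-\Delta b^Ty''$. With (2.1) and Lemma 2.2, the result is

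$$\Delta c^T(x-x'')-\Delta b^T(y-y'')\le\mu\,(1+\|x''\|_1+\|y''\|_1)\le19\,\mu\,C_{PD}(d)^2 .$$

Choose $\Delta c=\pm\frac\sigma4e_j$ and $\Delta b=0$. It follows that $x_j$ lies within

$$\Lambda:=\frac{76\,\mu\,C_{PD}(d)^2}{\sigma}=\frac{152\,\nu\bar\delta\,C_{PD}(d)^2}{\sigma}\,D\le\frac{\rho D}{4}$$

of the smallest interval containing the $j$th coordinates of $U(d,\sigma/2)$. By (2.2) that interval has length at most $2\epsilon$, and it contains $x_j^0$.

Choosing $\Delta b=\pm\frac\sigma4e_i$ and $\Delta c=0$ gives the same statement for $y_i$ and $U(d^*,\sigma/2)$, with $2\omega$ in place of $2\epsilon$.

Consequently $D\le2\omega+D/4$. So $D\le4\omega$ and $\Lambda\le\rho\omega$. Each coordinate of $R$ is therefore confined to an interval of length $2\epsilon+2\rho\omega$. □

## 4. The Limits of Polynomial Time

**4.1** We reduce from the following NP-complete problem [7]: given a simple graph on $N\ge2$ vertices and an integer $1\le r\le N^2$, decide whether the size $\kappa$ of a maximum cut is at least $r$.

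**Proposition 4.1.** *Let a graph and $r$ be given, along with positive rationals $\sigma,\epsilon,\omega$. Put $\zeta:=304\sigma$, and assume*

$$2\zeta\le\epsilon\le\frac12,\qquad200N^3\zeta\le\omega\le\frac1{4N}. \tag{4.1}$$

*In polynomial time one can construct a rational instance $d$ with $m+n=4N+5$, $\|d\|=1$ and $C_{PD}(d)\le4$, having two properties.*

*(a) If $\kappa<r$, then $C(d,\epsilon)\le1/\sigma$ and $C(d^*,\omega)\le1/\sigma$.*

*(b) If $\kappa\ge r$ and $0<\bar\delta\le\sigma$, then any correct reply A to the input $\bar d=d,\ \bar\delta$ has*

$$\bar\epsilon\ge\epsilon-\zeta+\frac{\bar\delta\,\omega}{800N^2\zeta}.$$

Again the consequences come first.

**Theorem 4.2.** *Let $0<\beta\le\alpha<1$, $E\ge1$ and $h>0$ be rational. If (1.7) holds, the algorithm of Section 3 has property $(\alpha,\beta,E,h)$. If (1.7) fails and P ≠ NP, no correct polynomial-time algorithm has that property.*

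**Proof.** Put $\epsilon:=T^{-\alpha}$ and $\omega:=T^{-\beta}$, so that the instances in question have $C\le T$.

If $E\ge2-\beta$, then (1.4) gives the property with $p=10^4\nu$. If $h\le E-1+\beta$, then (1.5) with $\rho=T^{1-E}$ gives it with $p=16000\,\nu$.

Now assume $\iota:=E-1+\beta<\min\{1,h\}$, and that a correct polynomial-time algorithm has the property. Enlarging $p$ only weakens (1.6), so we may take $p$ to be a fixed integer power of $m+n=4N+5$.

Given a graph and $r$, set

$$T:=N^M,\qquad\sigma:=1/T,\qquad\bar\delta:=1/(pT^E).$$

Here $M$ is a large constant divisible by the denominators of $\alpha,\beta,E,h$. For $M$ large enough, every $N\ge2$ satisfies both (4.1) and

$$\frac{T^{-\iota}}{800\cdot304\,N^2p}-\frac{304}{T}>p\,T^{-h}. \tag{4.2}$$

Run the algorithm on the instance of Proposition 4.1, with $\bar d=d$. If $\kappa<r$, then (a) and (1.6) force the reply A with $\bar\epsilon\le\epsilon+pT^{-h}$. If $\kappa\ge r$, then (b) and (4.2) exclude such a reply. So maximum cut is decided in polynomial time. □

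**Corollary 4.3.** *Assume P ≠ NP. Let $E<2$ and $a\ge0$ be constants and let $p(m,n)\ge1$ be a polynomial. No correct polynomial-time algorithm satisfies, for all $d$ and $\epsilon$,*

$$\frac{\bar\delta}{\|d\|}\le\frac1{p\,C_{PD}(d)^a\,C(d,\epsilon)^E}\ \Rightarrow\ \bar\epsilon\le p\,\epsilon .$$

**Proof.** Increasing $E$, we may assume it is rational and lies in $[1,2)$. Choose rationals $\beta>0$ and $\alpha$ with $E-1+\beta<\alpha<1$. Such an algorithm would have property $(\alpha,\beta,E,\alpha)$, for which (1.7) fails. □

Hence the exponent 2 is optimal even under the relaxed notion of data efficiency in [14], which allows $\bar\epsilon$ to exceed $\epsilon$ by a polynomial factor.

**4.2** We now construct the instance. Let $L$ be the Laplacian matrix of the graph. It is positive semidefinite, and if $\chi$ is the indicator of a vertex set then $\chi^TL\chi$ is the size of the corresponding cut. For $u,y\ge0$,

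$$y^TLu\le\kappa\,\|y\|\,\|u\|,\qquad\|Lu\|\le N\|u\|. \tag{4.3}$$

The second inequality is immediate. For the first, note that a bilinear form on $[0,1]^N\times[0,1]^N$ is maximized at a pair of indicators, and apply the Cauchy–Schwarz inequality.

Set

$$\gamma:=r-\tfrac12,\qquad\phi:=\frac\omega2,\qquad\eta:=\frac{100N\zeta}{\phi},\qquad\ell:=2\epsilon-2\zeta .$$

By (4.1),

$$\phi\le\frac1{8N},\qquad\eta\le\frac1{N^2},\qquad\zeta=\frac{\phi\eta}{100N},\qquad2\zeta\le\ell\le1 .$$

In particular $\eta\gamma\le1$ and $\eta\kappa\le1$.

The instance $d$ has nonnegative variables $u,v\in\mathbb R^N$ and $t,a,\xi\in\mathbb R$. The dual variables are listed on the right.

$$\begin{aligned}
\max\quad&-\phi\,(\eta\gamma t+e^Tv)-a\\
\text{s.t.}\quad&-v-\eta Lu-ae\le0&&(y)\\
&u-te-ae\le0&&(\lambda)\\
&\xi-t-a\le\ell&&(\pi)\\
&e^Tu+e^Tv+t+a\le1&&(\psi)
\end{aligned}$$

The variable $a$ and the last row serve only to keep $C_{PD}(d)$ small. The variable $\xi$ adds the value of $t$ to an interval of length $\ell$.

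Clearly $\|d\|=1$. The point with $a=1/2$ and all other variables zero has slack at least $1/2$ in each row, so it stays feasible under perturbations of size $1/3$. The dual point with $\pi=1$, $\psi=2$ and all other variables zero has slack at least 1 in each column, so it stays feasible under perturbations of size $1/4$. Thus $s_{PD}(d)\ge1/4$ and $C_{PD}(d)\le4$.

**Proof of Proposition 4.1(a).** Here $\kappa\le\gamma-\frac12$. Take an optimal pair for an instance $d'$ within $\sigma$ of $d$; one exists because $\sigma\le1/8$. It suffices to show that all primal coordinates lie in $[0,2\epsilon]$ and all dual coordinates lie in $[0,\omega]$.

Absorb the perturbation of $A$ into the other data, leaving all slacks unchanged. The pair is then optimal for an instance $(A,b+\Delta b,c+\Delta c)$. By Lemma 2.2,

$$\|\Delta b\|,\ \|\Delta c\|\le19\cdot16\,\sigma=\zeta .$$

We work with this instance.

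*The last row is slack.* The last two rows show that feasible points have $\ell_1$-norm at most $3+3\zeta\le4$. The point with $a=\zeta$ and all other variables zero is feasible and has value at least $-2\zeta$. So our optimal solution satisfies

$$\phi(\eta\gamma t+e^Tv)+a\le6\zeta .$$

Each coefficient on the left is at least $\phi\eta/2$, whence $t+e^Tv+a\le0.12/N$. Also $e^Tu\le N(t+a+\zeta)$. The left side of the last row is therefore at most $0.2$, and $\psi=0$.

*The dual solution is small.* Dual feasibility and complementary slackness now give the following, one line for each kind of column:

$$\begin{aligned}
&y_i\le\phi+\zeta,\quad\text{and}\quad y_i\ge\phi-\zeta\ \text{ if }v_i>0;\\
&\lambda_j\le\eta(Ly)_j+\zeta\ \text{ if }u_j>0;\\
&e^T\lambda+\pi\le\phi\eta\gamma+\zeta,\quad\text{and}\quad e^T\lambda+\pi\ge\phi\eta\gamma-\zeta\ \text{ if }t>0;\\
&e^Ty+e^T\lambda+\pi\ge1-\zeta\ \text{ if }a>0;\\
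&\pi\le\zeta\ \text{ if }\xi>0 .
\end{aligned} \tag{4.4}$$

By the first and third lines, every dual coordinate is at most $2\phi=\omega$. They also give $e^Ty+e^T\lambda+\pi\le2(N+1)\phi<1-\zeta$, so $a=0$. If $\pi>0$, its row is tight and $\xi\ge\ell-\zeta>0$. Thus $\pi\le\zeta$ in any case.

*The primal solution is small.* Suppose $t>\zeta$. Whenever $\lambda_j>0$, the corresponding row is tight, so $u_j\ge t-\zeta>0$. Let $\chi$ indicate these $j$. By (4.3) and (4.4),

$$e^T\lambda+\pi\le\eta\,\chi^TLy+(N+1)\zeta\le\phi\eta\kappa+(N+2)\zeta<\phi\eta\gamma-\zeta .$$

The last step uses $\phi\eta/2=50N\zeta$. This contradicts the third line of (4.4).

Hence $t\le\zeta$. The constraints then give $\|u\|\le2\zeta$ and $\xi\le\ell+2\zeta=2\epsilon$. Finally, if $v_i>0$ then $y_i>0$, so its row is tight and $v_i\le\zeta+\eta N\|u\|\le3\zeta\le2\epsilon$. □

**Proof of Proposition 4.1(b).** Here $\kappa>\gamma$. Let $V$ be one side of a maximum cut and $\chi$ its indicator. Put

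$$\delta:=\bar\delta/2,\qquad\tau:=\delta/(\eta N),$$

and note that $\delta\le\eta/4$. Form $d'$ from $d$ by changing the right side of the $i$th of the first $N$ rows to $-\delta$ if $i\in V$, and to $+\delta$ otherwise. We call the negative of the objective the *cost*.

Consider the point

$$t=\tau,\quad u=\tau\chi,\quad a=\xi=0,\qquad v_i=\delta-\eta\tau(L\chi)_i\ \ (i\in V),\qquad v_i=0\ \ (i\notin V).$$

We have $0\le(L\chi)_i\le N$ on $V$ and $-N\le(L\chi)_i\le0$ off $V$. Also $(N+1)\tau+N\delta\le1$. So the point is feasible for $d'$. Since $\chi^TL\chi=\kappa$, its cost is

$$\phi\,\big(|V|\delta-\eta(\kappa-\gamma)\tau\big).$$

For an arbitrary feasible point of $d'$, sum the rows indexed by $V$. Using (4.3) and $\|u\|\le t+a$, we get

$$e^Tv\ge|V|\delta-\eta\kappa(t+a)-Na .$$

As $\phi(\eta\kappa+N)\le1$, the cost of the point is at least

$$\phi\,\big(|V|\delta-\eta(\kappa-\gamma)t\big).$$

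The feasible region of $d'$ is bounded, so optimal solutions exist. Comparing the two costs shows that they all have $t\ge\tau$. Raising $\xi$ to $\ell+t+a$ preserves optimality. Hence $d'$ has an optimal solution with $\xi\ge\ell+\tau$, whereas $0$ is optimal for $d$.

Both instances are at distance less than $\bar\delta$ from $\bar d=d$. By Lemma 2.1, a correct reply A must have

$$\bar\epsilon\ge\frac{\ell+\tau}{2}=\epsilon-\zeta+\frac{\bar\delta\,\omega}{800N^2\zeta}.\qquad\square$$

## References

[1] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.

[2] F. Facchinei, A. Fischer and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim. **9** (1998), 14–32.

[3] S. Filipowski, *On the complexity of solving feasible systems of linear inequalities specified with approximate data*, Math. Programming **71** (1995), 259–288.

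[4] S. Filipowski, *On the complexity of solving sparse symmetric linear programs specified with approximate data*, Math. Oper. Res. **22** (1997), 769–792.

[5] S. Filipowski, *On the complexity of solving feasible linear programs specified with approximate data*, SIAM J. Optim. **9** (1999), 1010–1040.

[6] E. Garajová and M. Hladík, *On the optimal solution set in interval linear programming*, Comput. Optim. Appl. **72** (2019), 269–292.

[7] M. R. Garey, D. S. Johnson and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci. **1** (1976), 237–267.

[8] C. Jansson, *A self-validating method for solving linear programming problems with interval input data*, Computing Suppl. **6** (1988), 33–45.

[9] W. Kahan, B. N. Parlett and E. Jiang, *Residual bounds on approximate eigensystems of nonnormal matrices*, SIAM J. Numer. Anal. **19** (1982), 470–484.

[10] R. Krawczyk, *Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken*, Computing **4** (1969), 187–201.

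[11] M. Mohammadi and M. Gentili, *The outcome range problem in interval linear programming*, arXiv:1910.05913.

[12] W. Oettli and W. Prager, *Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides*, Numer. Math. **6** (1964), 405–409.

[13] S. Poljak and J. Rohn, *Checking robust nonsingularity is NP-hard*, Math. Control Signals Systems **6** (1993), 1–9.

[14] J. Renegar, *Incorporating condition measures into the complexity theory of linear programming*, SIAM J. Optim. **5** (1995), 506–524.

[15] J. Vera, *Ill-Posedness in Mathematical Programming and Problem Solving with Approximate Data*, Ph.D. Thesis, Cornell University, 1992.

[16] J. Vera, *Ill-posedness and the complexity of deciding existence of solutions to linear programs*, SIAM J. Optim. **6** (1996), 549–569.
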